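# Order-Optimal Load-Balancing for High-Density Wireless Networks with Location-Dependent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to associate arriving flows with access points (APs) under fading when a flow's peak rate depends on the AP, so that balancing load consumes airtime. We assume bounded flow sizes, a bounded number of neighbors per AP, independent non-degenerate arrivals, and a stable static partition into cells with bounded biases. We also assume regular cell borders: the fraction of users who lose at most $x$ by changing AP is of order $x$. The number of APs, the topology, the border weights and the spare capacity of each AP are otherwise arbitrary.

For every such network we determine the minimum mean delay up to a constant factor. It is attained, up to that factor, by a Join-the-Least-Price (JLP) Algorithm that associates flows irrevocably using the current workloads and does not know the spare capacities. The lower bound holds even for policies that know the future and use unlimited handovers. The constant depends only on the bounds in the assumptions. For grids and other homogeneous layouts we obtain a closed formula for an arbitrary load profile. Best-channel association and rate-weighted least-workload association can both be worse by an unbounded factor.

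## I. Introduction

A user in a stadium or a conference hall hears several APs, but not equally well. Sending her to a more distant AP relieves a queue, but her file then takes more airtime. Near saturation, this extra airtime competes with the little spare capacity that remains. How small can the mean delay be in a given deployment, and which association rule achieves it?

Li, Kong and Wang [1] studied association with fading and flow-level dynamics, following work on a single AP (e.g., [2], [3]). They showed that joining the least workload is throughput-optimal and minimizes the total workload in heavy traffic, where the APs act as one pooled server. In their model every flow has the same peak rate at every AP. Moving a flow therefore costs no capacity, and the conflict above does not arise.

When rates differ, static association can be optimized through per-AP biases [4], but it does not react to queues. The dynamic MinDrift rule [5] is heavy-traffic optimal for a fixed set of servers and finitely many job types under complete resource pooling; see also [6]. These limit theorems do not cover a continuum of user locations. They also give no bounds that are uniform in the number of APs or in an uneven load profile.

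Related trade-offs are known elsewhere. Strictly convex energy costs lead to square-root delay laws [7], [8]. In dynamic spatial matching, Kanoria [10], [11] compares online and clairvoyant policies on cubes and on the line, where time acts as an extra dimension and the logarithm of [9] appears. Cost-free moves on a graph are studied in [12], [13], and a constant-factor characterization for that problem is posed as open in [13]. We know of no earlier published constant-factor characterization of association delay on general topologies with unequal rates. The paper is organized as follows.

- Section II gives the model and assumptions.
- Section III shows that two standard rules gain nothing, in order, from having many APs.
- Section IV presents the JLP Algorithm and the main theorem: its delay and the clairvoyant optimum are both within a constant of one explicit variational quantity.
- Section V evaluates this quantity for homogeneous layouts with arbitrary loads.
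- Sections VI and VII prove the upper and lower bounds.

*Notation.* One number $\kappa\ge4$ bounds all model parameters. The letters $c,C$ denote positive constants that depend only on $\kappa$, and $a\asymp b$ means $cb\le a\le Cb$. Inequalities and square roots of vectors are componentwise. For symmetric matrices, $\preceq$ is the positive semidefinite order.

## II. System Model

There are $M$ APs on orthogonal channels. Time is slotted, and an AP may divide a slot among flows.

AP $m$ has a static bias $r_m\in[1/\kappa,1]$. The *work* $S_m$ of a flow at AP $m$ is $r_m$ times the airtime it needs there at its peak rate, with $S_m=\infty$ if $m$ is out of range. Thus AP $m$ delivers at most $r_m$ units of work per slot. *Cell* $b$ consists of the flows with $S_b=\min_mS_m$. With equal biases, these are the usual best-channel cells.

In each slot, each cell generates at most one flow. The arrivals and their vectors $(S_m)$ are independent across cells and i.i.d. over time. A flow can be served from the slot after its arrival. Each flow–AP channel is at its peak rate with probability at least $1/\kappa$, independently across channels and slots, and is lower otherwise.

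Let $a_b[t]=S_b$ if cell $b$ generates a flow in slot $t$, and $a_b[t]=0$ otherwise. The *slack* of AP $b$ is $\epsilon_b=r_b-\mathbb E\,a_b[t]$. For a flow of cell $b$, its *margin* at AP $m$ is $\Delta_m=S_m-S_b\ge0$. For $m\ne b$, let $G_{bm}(x)$ be the probability that cell $b$ generates a flow with $\Delta_m\le x$ in a given slot. Two APs are *neighbors* if flows of one cell can reach the other AP.

**Assumption 1 (bounded traffic).** Every finite $S_m$ lies in $[1,\kappa]$. Every AP $m$ has at most $\kappa$ neighbors, $\mathrm{Var}(a_m[t])\ge1/\kappa$, and $\epsilon_m>0$.

**Assumption 2 (regular borders).** There are symmetric weights $w_{bm}\in[0,1]$ and numbers $w^+_{bm}\ge0$ such that
$$G_{bm}(x)\ge w_{bm}x\quad(0\le x\le1/\kappa),\qquad G_{bm}(x)\le w^+_{bm}x\quad(x\ge0),$$
$$\sum_{b\ne m}w^+_{bm}(v_b-v_m)^2\le\kappa\langle v,Lv\rangle\quad\text{for all }v\in\mathbb R^M.$$
Here $L$ is the Laplacian defined by $\langle v,Lv\rangle=\sum_{\{b,m\}}w_{bm}(v_b-v_m)^2$.

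The weight $w_{bm}$ measures the traffic along a border. Weights and slacks may be arbitrarily small and unequal. Appendix B verifies Assumption 2 for path loss on a grid. The assumption excludes ties of positive probability, and therefore the equal-rate model of [1]. Note that $L_{mm}\le\kappa$ and $\sum_mw^+_{bm}\le\kappa^2$.

An *online* policy associates each flow irrevocably on arrival and does not know the future. Our online policies all use the following scheduler. Each AP serves its flows that are at peak rate, in increasing order of residual work, until its capacity is used up. The workload then satisfies
$$W_m[t+1]=W_m[t]+\nu_m[t]-r_m+U_m[t],$$
where $\nu_m[t]$ is the newly assigned work and $U_m[t]\in[0,1]$ is the unused capacity.

A *general* policy may know all future arrivals and channels, and may serve a flow from several APs, successively or simultaneously. The flow leaves when $\sum_m(\text{work received from }m)/S_m=1$.

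The system starts empty. Let $N[t]$ be the number of flows present at the start of slot $t$, and let
$$\bar N=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,N[t].$$
Write $N^*$ for the infimum of $\bar N$ over general policies. By Assumption 1, the total arrival rate lies in $[M/\kappa^3,M]$. Hence the mean delay given by Little's law is of order $\bar N/M$, and every policy satisfies
$$\bar N\ge M/\kappa^3.\tag{1}$$

## III. Delay Deficiencies of Existing Policies

We consider two natural rules.

**Best-Channel-First (BCF).** Every flow joins the AP of its own cell.

**Weighted Join-the-Least-Workload (WJLW).** Every flow joins a reachable AP minimizing $W_m[t]S_m$.

With equal biases, WJLW is MinDrift [5] with quadratic costs. It reduces to the rule of [1] when rates are also equal.

**Proposition 1.** *Under Assumptions 1 and 2, if $\epsilon_m\le\epsilon$ for all $m$, then both BCF and WJLW have $\bar N\ge cM/\epsilon$.*

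The proof is in Appendix A. This is the order of $M$ isolated queues with slack $\epsilon$. BCF never shares load. WJLW reacts so strongly to short queues that the wasted airtime makes them long.

## IV. Price-Based Load-Balancing Design

### A. Reserves and the delay functional

We attach a price to the capacity of each AP. The higher the price, the more backlog it is worth holding to avoid wasting airtime. We first quantify this backlog.

For $y\in(0,\infty)^M$, define
$$\Psi_m(y)=\frac2\pi\int_0^\infty\Big[\big(L+(1+s^2)\,\mathrm{diag}\,y\big)^{-1}\Big]_{mm}\,ds.$$
A *level* is a number $P\in\{1,2,4,\dots\}$. A *reserve family* assigns to every level a positive vector $h(P)$ with
$$h(P)/\kappa\le\Psi\big(h(P)/P\big)\le\kappa\,h(P).\tag{2}$$
This condition involves $L$ but not the slacks.

**Lemma 1.** *Reserve families exist, and each satisfies $cP^{1/3}\le h_m(P)\le CP^{1/2}$. Moreover,*
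$$t^{-1}\Psi(y)\le\Psi(ty)\le t^{-1/2}\Psi(y)\qquad(t\ge1).\tag{3}$$

*Proof.* For a positive diagonal matrix $D$, the entry $[(L+D)^{-1}]_{mm}$ lies between $1/(L_{mm}+D_{mm})$ and $1/D_{mm}$. Integration gives
$$\big(y_m(y_m+\kappa)\big)^{-1/2}\le\Psi_m(y)\le1/y_m.$$
Together with (2), this gives the bounds on $h_m(P)$. It also shows that the continuous map $h\mapsto(\sqrt{h_m\Psi_m(h/P)})_m$ sends the box $[(P/(1+\kappa))^{1/3},\sqrt P]^M$ into itself. Brouwer's theorem then gives a solution of $h=\Psi(h/P)$.

The left inequality in (3) follows from $L\preceq tL$. The right one follows from $t(1+s^2)\ge1+ts^2$ and a change of variable. ∎

Fix a reserve family. For a price vector $p\in(0,\infty)^M$, put
$$R(p)=\sum_m\sum_{P\le p_m}h_m(P),\qquad \mathcal E(p)=\sum_m\epsilon_mp_m+\langle\sqrt p,L\sqrt p\rangle,$$
where $P$ runs over levels. The quantity $R(p)$ is the backlog justified by the prices $p$. Up to constants, $\mathcal E(p)$ is the rate at which priced workload can be drained, through slack and through offloading. Define
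$$\Phi=\sup_{p>0}\big\{R(p)-\mathcal E(p)\big\}.\tag{4}$$
By Lemma 1, $0\le\Phi<\infty$.

### B. The algorithm

For a level $P$, write $h=h(P)$ and $H=\mathrm{diag}\,h$, and set
$$A_P=\frac LP+\frac H{P^2},\qquad Q_P=\frac2\pi\int_0^\infty(A_P+\omega^2H)^{-1}d\omega.$$
The *layers* of level $P$ are the integers $j\ge0$ with $8^j\le\max_mP/h_m^2$. For $\rho\in[0,3P]^M$, let
$$f_P(\rho)=\sum_{\text{layers }j}\ \max_{|X|\le2^{-j}h}\Big\{\langle\rho,X\rangle-\frac{8^j}2\langle X,Q_PX\rangle\Big\}+\sum_mh_m\Big(3\rho_m+\frac{\rho_m^2}{2P}\Big).\tag{5}$$
Layer 0 is a linear controller confined to a box of the size of the reserves. Each further layer is narrower and stiffer, and takes over at APs where the earlier layers have run out of room.

Finally, let $\rho^P_m(p)=\min\{(p_m-P)^+,3P\}$ and
$$F_P(p)=f_P(\rho^P(p))+9\sum_mh_m(P)(p_m-4P)^+,\qquad F(p)=\sum_mp_m\log p_m+\sum_PF_P(p).$$
Only levels below $\max_mp_m$ contribute. Section VI-C shows that $F$ is strictly convex and that the maximizer below exists. Let $\Lambda$ be a sufficiently large constant depending only on $\kappa$.

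---

**Join-the-Least-Price (JLP) Algorithm.** In slot $t$, compute
$$p[t]=\arg\max_{p>0}\big\{\langle p,W[t]\rangle/\Lambda-F(p)\big\}.$$
Each arriving flow joins an AP minimizing $p_m[t]S_m$, with ties broken by index.

---

The algorithm uses the biases, the weights $w$, the constant $\kappa$ and the current workloads. It uses no other traffic statistics, and in particular it does not use the slacks.

**Proposition 2.** *Under Assumptions 1 and 2, the JLP Algorithm has $\bar N\le C(M+\Phi)$.*

The proof is in Section VI.

**Proposition 3.** *Under Assumptions 1 and 2, every general policy has $\bar N\ge c(M+\Phi)$.*

The proof is in Section VII. Together, the two propositions give the main result.

**Theorem 1.** *For every network satisfying Assumptions 1 and 2,*
$$\bar N^{\mathrm{JLP}}\asymp N^*\asymp M+\Phi,$$
*with constants depending only on $\kappa$.*

In these networks, therefore, foresight, handovers and multi-connectivity together improve the mean delay by at most a constant factor.

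## V. Explicit Delay Formulas

Call the layout *homogeneous* if, for every $s>0$, each diagonal entry of $(L+sI)^{-1}$ is within a factor $\kappa$ of their average. Vertex-transitive weighted graphs are homogeneous, and so are rectangular grids (Appendix B). Homogeneity places no condition on the slacks.

Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $L$, and define
$$d(s)=\frac1M\sum_k\frac s{\sqrt{1+\lambda_ks}},\qquad u=(L+\mathrm{diag}\,\epsilon)^{-1}\mathbf 1.$$
The entry $u_m$ is the mean lifetime of a random walk started at $m$ that crosses borders at rates $w$ and is killed at rates $\epsilon$. This is the landscape function of [17]. The use made of it below is a discrete form of an argument for torsion functions [18].

**Proposition 4.** *Under Assumptions 1 and 2, a homogeneous layout has $N^*\asymp\sum_md(u_m)$.*

*Proof.* By homogeneity, $\Psi_m(\mathbf 1/s)$ is within a factor $\kappa$ of $d(s)$. Define a scalar function $h$ by $h(s\,d(s))=d(s)$. Then $h(P)\mathbf 1$ is a reserve family. The logarithmic slope of $d$ lies in $[1/2,1]$, so that of $h$ lies in $[1/3,1/2]$. Consequently,
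$$c\,h(x)-C\le\sum_{P\le x}h(P)\le C\,h(x).$$

For the upper bound, use
$$(v_b-v_m)^2\ge(u_b-u_m)(v_b^2/u_b-v_m^2/u_m)$$
with $v=\sqrt p$. Since $(L+\mathrm{diag}\,\epsilon)u=\mathbf 1$, this gives $\mathcal E(p)\ge\sum_mp_m/u_m$. Writing $p_m=t_mu_md(u_m)$, we obtain
$$\Phi\le\sum_md(u_m)\sup_{t>0}\big\{C(t^{1/3}+t^{1/2})-t\big\}\le C\sum_md(u_m).$$

For the lower bound, take $p_m=tu_md(u_m)$ with $t\le1$. The squared derivative of $\sqrt{s\,d(s)}$ is at most $d(s)/s\le2d'(s)$. By Cauchy–Schwarz,
$$(\sqrt{p_b}-\sqrt{p_m})^2\le2t(u_b-u_m)\big(d(u_b)-d(u_m)\big).$$
Hence $\mathcal E(p)\le2t\sum_md(u_m)$, while $R(p)\ge c\sqrt t\sum_md(u_m)-CM$. A small constant $t$ gives $M+\Phi\ge c\sum_md(u_m)$.

Finally, $u_m\ge1/(\kappa+1)$, so $\sum_md(u_m)\ge cM$. Theorem 1 completes the proof. ∎

For grids with equal border weights of constant order, the formula gives the following.

| Layout | Slacks | Order of the minimum mean delay |
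|---|---|---|
| Square grid | arbitrary | $\frac1M\sum_m\big(\sqrt{u_m}+u_m/M\big)$ |
| Square grid | all equal to $\epsilon$ | $\frac1{M\epsilon}+\frac1{\sqrt\epsilon}$ |
| Corridor ($1\times M$ grid) | all equal to $\epsilon$ | $\frac1{M\epsilon}+\frac{\log(2+\min\{M,1/\epsilon\})}{\sqrt\epsilon}$ |

These follow from $\lambda_{k+1}\asymp k/M$ for the square and $\lambda_{k+1}\asymp(k/M)^2$ for the corridor. On the uniformly loaded square, the pooled order $1/(M\epsilon)$ persists until $M\approx\epsilon^{-1/2}$. By Proposition 1, BCF and WJLW lose a factor of at least $c\min\{M,\epsilon^{-1/2}\}$ there.

## VI. Upper Bound Analysis

We apply a Lyapunov drift argument, as in [1], [19], to the convex conjugate of $F$. The main task is to bound its second-order term at every state.

### A. Routing at fixed prices

Suppose flows join minimizers of $p_mS_m$ for a fixed $p>0$. A flow of cell $b$ *saves* $p_bS_b-\min_mp_mS_m$. Let $\Gamma(p)$ be the expected total saving in one slot. Let $\beta_{bm}$ be the probability that cell $b$ sends a flow to $m\ne b$.

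**Lemma 2.** *We have $\Gamma(p)\asymp\langle\sqrt p,L\sqrt p\rangle$ and $\sum_{b\ne m}(p_b+p_m)\beta_{bm}^2\le C\langle\sqrt p,L\sqrt p\rangle$.*

*Proof.* Let $x=(p_b-p_m)^+/p_b$. Then $p_bx^2$ lies between $((\sqrt{p_b}-\sqrt{p_m})^+)^2$ and four times that value.

A flow sent from cell $b$ to $m$ has $\Delta_m\le\kappa x$ and saves at most $\kappa p_bx$. Hence $\beta_{bm}\le\kappa w^+_{bm}x$, and both upper bounds follow from Assumption 2.

Conversely, a flow with $\Delta_m\le x/\kappa$ saves at least $p_bx/2$. Such a flow arrives with probability at least $w_{bm}x/\kappa$. Average this bound over the at most $\kappa$ neighbors of $b$, and sum over $b$. ∎

### B. Few APs saturate a layer

Fix a level $P$. Let $X^j$ be the unique maximizer of layer $j$ in (5). It is also the gradient of that layer's value with respect to $\rho$. Call AP $m$ *saturated* in layer $j$ if $|X^j_m|>2^{-j-1}h_m$.

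**Lemma 3.** *The sum of $h_m$ over the APs saturated in layer $j$ is at most $4\cdot16^{-j}\langle\rho,A_P\rho\rangle$. Also, $(Q_P)_{mm}\le\kappa h_m$ and $Q_P\preceq PH^{-1}$.*

*Proof.* The substitution $\omega=s/P$ gives $(Q_P)_{mm}=\Psi_m(h/P)\le\kappa h_m$. Let $B=H^{-1/2}A_PH^{-1/2}\succeq P^{-2}I$. Then
$$Q_P=H^{-1/2}B^{-1/2}H^{-1/2}\preceq PH^{-1}.$$
The inverse $K=Q_P^{-1}$ satisfies $KH^{-1}K=A_P$ and
$$K=\frac2\pi\int_0^\infty\big[H-\omega^2H(A_P+\omega^2H)^{-1}H\big]\,d\omega.$$
A Laplacian plus a positive diagonal matrix has an entrywise nonnegative inverse. Hence the off-diagonal entries of $K$ are nonpositive. Also $K\mathbf 1=h/P>0$, because $H^{1/2}\mathbf 1$ is an eigenvector of $B$ with eigenvalue $P^{-2}$.

We now use a maximum-principle argument of Brezis–Stampacchia type [15]. Optimality of $X^j$ gives $\rho=8^jQ_PX^j+\eta$, where $\eta_m>0$ only if $X^j_m=2^{-j}h_m$, and $\eta_m<0$ only if $X^j_m=-2^{-j}h_m$.

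Put $Z=H^{-1}X^j$. Where $\eta_m>0$, the vector $Z$ attains its positive maximum, so $(KZ)_m\ge0$. Likewise $(KZ)_m\le0$ where $\eta_m<0$. Thus $\langle KZ,\eta\rangle\ge0$, and
$$8^j\langle Z,HZ\rangle\le\langle Z,K\rho\rangle\le\langle Z,HZ\rangle^{1/2}\langle\rho,A_P\rho\rangle^{1/2}.$$
Therefore $\sum_mh_mZ_m^2\le64^{-j}\langle\rho,A_P\rho\rangle$. A saturated AP has $Z_m^2>4^{-j-1}$, which proves the claim. ∎

### C. A one-step inequality

Fix $p$ and a level $P$, and let $\rho=\rho^P(p)$. The gradient $g=\nabla f_P(\rho)$ satisfies
$$g_m=\sum_jX^j_m+h_m(3+\rho_m/P)\in[h_m,8h_m].$$
For $\gamma\in[0,9h_m]$, the function
$$k_{m,\gamma}(s)=\gamma\min\{(s-P)^+,3P\}+9h_m(s-4P)^+$$
is convex. The one-sided derivatives of $F_P$ in coordinate $m$ at $p$ equal those of $k_{m,g_m}$ at $p_m$. Let $Y^P_m$ be any number between them.

Let $\delta$ be supported on $\{m:P<p_m<4P\}$, with $|\delta|\le h$. Then $Y^P_m+\delta_m$ is a subgradient of $k_{m,g_m+\delta_m}$ at $p_m$. Summing the subgradient inequalities gives, for every $p'$ and $\rho'=\rho^P(p')$,
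$$F_P(p')-F_P(p)-\langle Y^P+\delta,p'-p\rangle\ge f_P(\rho')-f_P(\rho)-\langle g+\delta,\rho'-\rho\rangle.\tag{6}$$
With $\delta=0$ the right side is nonnegative, so $F_P$ is convex. It is also nonnegative. Hence $F$ is strictly convex and superlinear, with slope $-\infty$ at the boundary. The maximum in
$$V(x)=\max_{p>0}\{\langle p,x\rangle-F(p)\}$$
is therefore attained at a unique point. Taking $p=\mathbf 1$ shows that $V(x)\ge0$ for $x\ge0$.

From now on, $p$ is the maximizer for $x$. By optimality in each coordinate, the numbers $Y^P_m$ can be chosen so that
$$x_m=1+\log p_m+\sum_PY^P_m,\qquad0\le Y^P_m\le9h_m(P)\mathbf 1_{\{P\le p_m\}}.\tag{7}$$

We assign each AP to one term of $F$ and give it a *stiffness* $s_m$. An AP with $p_m\le1$ is assigned to $p_m\log p_m$, with $s_m=1$. Any other AP is assigned to the level with $P<p_m\le2P$, as follows.

- If it is unsaturated in some layer $j$ with $8^j\le P/h_m^2$, it is assigned to the first such layer, and $s_m=8^jh_m$.
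- Otherwise it is assigned to the last sum in (5), and $s_m=P/h_m$.

For a vector $\delta$, let $\delta^{P,j}$ be its restriction to the APs assigned to layer $j$ of level $P$.

**Lemma 4.** *There is $c_0>0$, depending only on $\kappa$, such that for $\|\delta\|_\infty\le c_0$,*
$$V(x+\delta)-V(x)\le\langle p,\delta\rangle+\sum_{P,j}8^j\langle\delta^{P,j},Q_P\delta^{P,j}\rangle+\sum_{m\text{ in no layer}}s_m\delta_m^2.\tag{8}$$
*Moreover, $\sum_ms_m\le C\big(M+R(p)+\mathcal E(p)\big)$.*

*Proof.* Lemma 1 gives $h_m\ge c$. When $8^j\le P/h_m^2$, it also gives $2^{-j}h_m\ge(h_m^5/P)^{1/3}\ge c$. We may therefore choose $c_0\le1$ below every $h_m$ and every such $2^{-j-1}h_m$.

By the definition of $V$, it suffices to bound
$$F(p')-F(p)-\langle x+\delta,p'-p\rangle$$
from below, uniformly in $p'$, by minus the two sums in (8). Split $x$ according to (7), split $\delta$ according to the assignment, and apply (6) at each level. Three kinds of terms remain.

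*Layers.* The vector $X^j+\delta^{P,j}$ is feasible in (5). On the support of $\delta^{P,j}$ the box constraints are inactive, so $8^jQ_PX^j=\rho$ there. Using $X^j+\delta^{P,j}$ as a trial point at $\rho'$ bounds the layer's contribution below by $-\frac12 8^j\langle\delta^{P,j},Q_P\delta^{P,j}\rangle$.

*The last sum in (5).* An AP assigned to it contributes
$$\frac{h_m}{2P}(\rho'_m-\rho_m)^2-\delta_m(\rho'_m-\rho_m)\ge-\frac{P\delta_m^2}{2h_m}.$$

*The terms $p_m\log p_m$.* An AP assigned to its term contributes at least $-p_m(e^{\delta_m}-1-\delta_m)\ge-\delta_m^2$.

Terms that receive no part of $\delta$ contribute nonnegative amounts by convexity. This proves (8).

An AP assigned to level $P$ either has $s_m\le h_m$, or is saturated in some layer $j$ with $s_m\le8^{j+1}h_m$. Lemma 3 therefore gives
$$\sum_ms_m\le M+R(p)+64\sum_P\langle\rho^P,A_P\rho^P\rangle.$$
The terms $H/P^2$ contribute at most $9R(p)$ to the last sum. For the terms $L/P$, note that each $s$ lies in at most two of the intervals $(P,4P)$. Hence, for $p_b\ge p_m$,
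$$\sum_P\frac{\rho^P_b-\rho^P_m}{\sqrt P}\le\int_{p_m}^{p_b}\frac4{\sqrt s}\,ds=8(\sqrt{p_b}-\sqrt{p_m}).$$
These terms thus contribute at most $64\langle\sqrt p,L\sqrt p\rangle$. ∎

### D. Proof of Proposition 2

Condition on the state at the start of a slot. Put $x=W[t]/\Lambda$ and $\delta=(\nu-r+U)/\Lambda$. For large $\Lambda$, we have $\|\delta\|_\infty\le c_0$.

*Fading.* Let $T_m$ be the total residual work of the flows at AP $m$ that are at peak rate. Capacity is unused only if $T_m<1$. Residuals are at most $\kappa$, so independence gives
$$\mathbb E\,U_m\le e^{1/\kappa}\,\mathbb E\,e^{-T_m/\kappa}\le2e^{-W_m/(2\kappa^2)}.$$
By (7), $W_m\ge\Lambda\log p_m$. Thus $p_m\mathbb E\,U_m\le2$ once $\Lambda\ge2\kappa^2$.

*First-order term.* By Lemma 2,
$$\Lambda\,\mathbb E\langle p,\delta\rangle=-\langle p,\epsilon\rangle-\Gamma(p)+\langle p,\mathbb E\,U\rangle\le-c_1\mathcal E(p)+2M$$
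for a constant $c_1>0$.

*Second-order terms.* Split $\delta$ into its mean and its centered part. Two coordinates of $\delta$ are independent unless some cell reaches both APs. Hence $\mathrm{Cov}(\delta)\preceq C\Lambda^{-2}I$. Since $(Q_P)_{mm}\le\kappa h_m$, the centered part contributes at most $C\Lambda^{-2}\sum_ms_m$ to the expectation of (8).

For the mean, use $Q_P\preceq PH^{-1}$. An AP assigned to layer $j$ has $8^j\le P/h_m^2\le Ch_m$. The mean therefore contributes at most $C\sum_m(1+p_m)(\mathbb E\,\delta_m)^2$. Moreover,
$$\Lambda|\mathbb E\,\delta_m|\le\epsilon_m+\mathbb E\,U_m+\kappa\sum_{n\ne m}(\beta_{mn}+\beta_{nm}).$$
By Lemma 2 and the fading bound, this contribution is at most $C\Lambda^{-2}(M+\mathcal E(p))$.

*Drift.* Combine these estimates with Lemma 4 and take $\Lambda$ large. Then
$$\Lambda\,\mathbb E[V(x+\delta)-V(x)]\le-\frac{c_1}2\mathcal E(p)+\frac{c_1}4R(p)+3M\le-\frac{c_1}4R(p)+\frac{c_1}2\Phi+3M,$$
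where the last step uses (4). Sum over slots and use $V\ge0$. The long-run average of $\mathbb E\,R(p[t])$ is at most $2\Phi+CM$. By (7) and Lemma 1, $\sum_mW_m\le C\Lambda(M+R(p))$. The average total workload is therefore at most $C(M+\Phi)$.

*From workload to flows.* Call a flow at AP $m$ *short* if its residual work is below $r_m$, and let $n_m$ count these flows. Then $N\le\sum_m(\kappa W_m+n_m)$.

New flows are not short, and at most one flow per slot is served without finishing. So $n_m$ rises by at most one per slot. If two short flows are at peak rate, $n_m$ falls by at least one: the first finishes, and no flow that is not short is served unless both finish. This event has probability at least $3/4$ when $n_m\ge C$. Hence the drift of $n_m^2$ is at most $C-n_m$, and the average of $\mathbb E\,n_m$ is at most $C$. ∎

## VII. Lower Bound Analysis

We construct random prices that vary slowly in time and space, yet tend to be high when work arrives. Duality then bounds the delay of every policy. Building dual potentials by solving a Poisson equation and then making the solution Lipschitz is an idea from random matching [14]. Here the second step is a projection in time alone, which needs no geometric assumption on the graph.

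**Lemma 5.** *Let $p>0$. For each $P$ in some set of levels, let $z(P)>0$ satisfy $z(P)\le\Psi(z(P)/P)$, and let $\mathcal S_P=\{m:P\le p_m<2P\}$. Then every general policy satisfies*
$$\sum_P\sum_{m\in\mathcal S_P}z_m(P)\le C\big(\bar N+\mathcal E(p)\big).$$

We prove this in Sections VII-A to VII-C. Assume $\bar N<\infty$. By (1), we may delete from $\mathcal S_P$ the APs with $z_m(P)<1$, and then discard the empty levels. Put $Z_P=\sum_{m\in\mathcal S_P}z_m(P)$ and $Z=\sum_PZ_P$.

### A. Construction of the prices

Fix a horizon $T$, and treat the time index of the prices cyclically. Let $\xi_m[t]=a_m[t]-\mathbb E\,a_m[t]$. Obtain $\tilde\xi_m[t]$ by adding independent noise with density $e^{-|y|/\kappa}/(2\kappa)$. This is the Laplace mechanism of [16]. Each $\xi_m[t]$ ranges over an interval of length $\kappa$, and a shift by at most $\kappa$ changes the noise density by a factor of at most $e$.

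Fix a level and write $z=z(P)$. Define a positive definite matrix $\mathcal A$ on arrays $\psi=(\psi_m[t])$ by
$$\langle\psi,\mathcal A\psi\rangle=\sum_t\Big[\frac{\langle\psi[t],L\psi[t]\rangle}P+\sum_mz_m\Big(\frac{\psi_m[t]^2}{P^2}+(\psi_m[t+1]-\psi_m[t])^2\Big)\Big].$$
It is a Laplacian plus a positive diagonal matrix, so $\mathcal A^{-1}$ has nonnegative entries. Its diagonal entry at $(m,t)$ does not depend on $t$; call it $\gamma_m$. By the Fourier transform in time, as $T\to\infty$,
$$\gamma_m\to\frac1\pi\int_0^\pi\Big[\big(L/P+(P^{-2}+2-2\cos\omega)\,\mathrm{diag}\,z\big)^{-1}\Big]_{mm}d\omega\ \ge\ \frac12\Psi_m(z/P)-\frac1{\pi^2z_m}.$$
The inequality uses $2-2\cos\omega\le\omega^2$, and then the bound $1/(\omega^2z_m)$ on the resulting integrand for $\omega>\pi$. Hence $\gamma_m\ge z_m/3$ on $\mathcal S_P$ for large $T$.

Let $\alpha_m=z_m/(3\gamma_m)\le1$ on $\mathcal S_P$, and $\alpha_m=0$ elsewhere. Define $\psi=\mathcal A^{-1}(\alpha_m\tilde\xi_m[t])_{m,t}$. By independence,
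$$\frac1T\,\mathbb E\langle\psi,\mathcal A\psi\rangle=\sum_m\alpha_m^2\gamma_m\mathrm{Var}(\tilde\xi_m[t])\le CZ_P.$$

For a constant $\ell$ to be chosen, let $\Pi$ be the Euclidean projection of $\mathbb R^T$ onto the polytope
$$\{\phi:\ |\phi[t]|\le\ell P,\ \ |\phi[t+1]-\phi[t]|\le\ell\ \text{ for all }t\}.$$
Set $\phi^P_m=\Pi\psi_m$ for every AP $m$. The map $\Pi$ is nonexpansive, fixes $0$, commutes with time shifts, and is the same for all APs. It therefore increases none of the three parts of the quadratic form, so
$$\frac1T\,\mathbb E\langle\phi^P,\mathcal A\phi^P\rangle\le CZ_P.\tag{9}$$

Call $(m,t)$ *free* if no constraint involving $\phi^P_m[t]$ is active. By (9), cyclic stationarity and Markov's inequality,
$$\sum_mz_m\Pr\{(m,t)\text{ is not free}\}\le C\ell^{-2}Z_P.$$
Fix $\ell$, depending only on $\kappa$, so large that
$$\sum_{m\in\mathcal S_P}z_m\Pr\{(m,t)\text{ is free}\}\ge Z_P/2.\tag{10}$$

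We now combine the levels. Let $\chi$ equal $1$ on $[1,2]$, vanish outside $(1/2,3)$, and be linear in between. For a small constant $\theta$, define
$$v_m[t]=\sqrt{p_m}+\theta\sum_P\chi\big(\sqrt{p_m/P}\big)\frac{\phi^P_m[t]}{\sqrt P},\qquad q_m[t]=v_m[t]^2.$$
At most six levels contribute at each AP, and all are of order $p_m$. For small $\theta\ell$, it follows that
$$\tfrac12\sqrt{p_m}\le v_m[t]\le2\sqrt{p_m},\qquad|q_m[t+1]-q_m[t]|\le1.\tag{11}$$
Since $\chi$ is 2-Lipschitz and $|\phi^P_m[t]|\le\ell P$,
$$(v_b[t]-v_m[t])^2\le C(\sqrt{p_b}-\sqrt{p_m})^2+C\theta^2\sum_P\frac{(\phi^P_b[t]-\phi^P_m[t])^2}P.$$
Together with (9) and (11), this gives
$$\mathbb E\,\mathcal E(q[t])\le C\mathcal E(p)+C\theta^2Z.\tag{12}$$

### B. Correlation with the arrivals

Let $m\in\mathcal S_P$. Vary $y=\tilde\xi_m[t]$ while holding all other entries of $\tilde\xi$ fixed. Only level $P$ is affected. The vector $\psi_m$ moves along a line whose direction is nonnegative and has $t$-th entry $\alpha_m\gamma_m=z_m/3$.

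This line splits into finitely many intervals, on each of which $\Pi\psi_m$ stays in the relative interior of one face. On such an interval, $\Pi$ agrees with the projection onto the affine hull of that face. The linear part of this projection averages over each group of times joined by active difference constraints. It is zero on any group that contains an active bound $|\phi[t']|=\ell P$. In particular, its entries are nonnegative.

It follows that $\phi^P_m[t]$ is nondecreasing in $y$, and has derivative $z_m/3$ when $(m,t)$ is free. Write $q_m[t]=f(y)$. By (11), almost everywhere,
$$f'(y)\ge\tfrac13\theta z_m\mathbf 1_{\{(m,t)\text{ is free}\}}.$$

Write $\xi=\xi_m[t]$, let $\xi'$ be an independent copy, and let $\zeta$ be the added noise. With the other entries still fixed,
$$\mathbb E[\xi f(\xi+\zeta)]=\frac12\,\mathbb E\Big[(\xi-\xi')\int_{\xi'}^{\xi}\mathbb E_\zeta f'(y+\zeta)\,dy\Big]\ge e^{-1}\,\mathrm{Var}(\xi)\,\mathbb E f'(\xi+\zeta).$$
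The inequality uses $f'\ge0$ and the bound on the density ratio.

If $m$ lies in no $\mathcal S_P$, then $q$ is independent of $\xi_m[t]$. Summing over all APs and using (10), we obtain
$$\mathbb E\langle q[t],\xi[t]\rangle\ge c\theta Z.\tag{13}$$

### C. Duality

Charge $q_m[t]$ for each unit of work delivered by AP $m$ in slot $t<T$. On every sample path, the total charge is at most $\sum_{t<T}\langle q[t],r\rangle$.

Consider a flow that arrives in slot $t$ and finishes in slot $t'<T$. By (11), however it is divided among APs, it is charged at least $\min_mq_m[t]S_m-\kappa(t'-t)$. There are $N[T]$ unfinished flows. Writing $t_i$ for the arrival slot of flow $i$, we get
$$\sum_{i:\,t_i<T}\min_mq_m[t_i]S_{i,m}\le\sum_{t<T}\langle q[t],r\rangle+\kappa\sum_{t<T}N[t]+4\kappa\|p\|_\infty N[T].\tag{14}$$
This inequality is pathwise, so it also holds for policies that know the future.

The flows of slot $t$ contribute to the left side $\langle q[t],a[t]\rangle$ minus their total saving at prices $q[t]$. The prices depend on the arrival of cell $b$ in slot $t$ only through $\tilde\xi_b[t]$. Given that arrival, the density of $\tilde\xi_b[t]$ is at most $e$ times its unconditional density. Savings are nonnegative, so the expected total saving is at most $e\,\mathbb E\,\Gamma(q[t])$.

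Since $\bar N<\infty$, there is a sequence of horizons along which $\mathbb E\,N[T]/T\to0$. Take expectations in (14), divide by $T$, and substitute $a=r-\epsilon+\xi$. Lemma 2, (12) and (13) give
$$\kappa\bar N\ge c\theta Z-C\theta^2Z-C\mathcal E(p).$$
A sufficiently small constant $\theta$ proves Lemma 5. ∎

### D. Proof of Proposition 3

Let $\sigma(t)=\min\{t^{1/3},t^{1/2}\}$. By (2) and (3), the vector $z=h(P)/\kappa$ satisfies $z\le\Psi(z/P)$. By (3) again, $\sigma(t)z$ satisfies the same inequality with $tP$ in place of $P$, for every $t>0$.

Fix $p$ and integers $i,j\ge0$. For $p_m\ge1$, let $P_m$ be the level with $P_m\le p_m<2P_m$. Apply Lemma 5 to the prices $2^{-i}p$, with
$$z(P)=\sigma(2^{j-i})\,h(2^{i-j}P)/\kappa$$
on the levels where $2^{i-j}P\ge1$. Since $\mathcal E$ is homogeneous of degree one,
$$\sum_{m:\,p_m\ge\max\{2^i,2^j\}}h_m(2^{-j}P_m)\le\frac C{\sigma(2^{j-i})}\big(\bar N+2^{-i}\mathcal E(p)\big).$$

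Now sum over $j$, using $\sum_j1/\sigma(2^{j-i})\le C2^{i/2}$. By Lemma 1, the APs with $p_m<2^i$ contribute at most $C2^{i/2}M$ to $R(p)$. With (1), we obtain
$$R(p)\le C2^{i/2}\bar N+C2^{-i/2}\mathcal E(p).$$
Choose $i$, depending only on $\kappa$, so that the last coefficient is at most one. Then $\Phi\le C\bar N$, and (1) completes the proof. ∎

## VIII. Conclusions

For networks with bounded traffic and regular borders, the minimum mean delay is of order $1+\Phi/M$, for every topology and every profile of positive slacks. One workload-based pricing rule attains this order without handovers or prediction.

The constants have not been optimized, and the prices require a centralized convex optimization in each slot. The result does not cover unbounded flow sizes, or rate tables that make a positive fraction of users exactly indifferent between APs.

## Appendix A: Proof of Proposition 1

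By (1), we may assume that $\epsilon$ is small. We may also assume $\bar N<\infty$. Put
$$\tau=1+2\kappa\bar N/M,\qquad\varphi(x)=x-\tau\log(1+x/\tau),\qquad z_m=\varphi'(W_m)=\frac{W_m}{\tau+W_m}.$$
All time averages below are taken along horizons with $\mathbb E\sum_mW_m[T]/T\to0$.

Condition on the state, and let $m^*$ denote the destination of the flow of cell $b$. Summing over the flows of one slot, define
$$I=\mathbb E\sum S_b(z_b-z_{m^*}),\qquad J=\mathbb E\sum\Delta_{m^*}.$$
The drift of the total workload is at least $J-\epsilon M$. Hence the average of $J$ is at most $\epsilon M$.

We claim that $I\le CJ$. Both vanish under BCF. Under WJLW, $W_{m^*}\le(1+\Delta_m)W_m$ for every reachable $m$, so $z_{m^*}\le z_m+\Delta_m$. In particular, $z_{m^*}\le z_b$. Considering the flows with $\Delta_m\le(z_b-z_m)/\kappa$, as in Lemma 2, gives $I\ge c\langle z,Lz\rangle$. On the other hand, for $\theta>0$,
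$$\theta I-J\le\sum_{b\ne m}\theta\kappa(z_b-z_m)^+\,G_{bm}\big(\theta\kappa(z_b-z_m)^+\big)\le C\theta^2\langle z,Lz\rangle.$$
A small constant $\theta$ proves the claim.

Let $\beta_b$ be the probability that cell $b$ sends a flow to another AP. Separating margins below and above $\sqrt\epsilon$ gives $\sum_b\beta_b\le CM\sqrt\epsilon+J/\sqrt\epsilon$. The average of this bound is at most $CM\sqrt\epsilon$.

Cells and channels are independent. The increment of $W_m$ therefore has variance at least that of the work that cell $m$ keeps, which is at least $1/(2\kappa)-\kappa^2\beta_m$. Increments are bounded, and $\varphi''\ge c/\tau$ on $[0,\tau+C]$. By Taylor's formula, the drift of $\sum_m\varphi(W_m)$ is at least
$$-\epsilon M-I+\frac c\tau\sum_m\Big(\frac{\mathbf 1_{\{W_m\le\tau\}}}{2\kappa}-\kappa^2\beta_m\Big).$$
The average drift is zero. By Markov's inequality, on average at least half of the APs have $W_m\le\tau$. For small $\epsilon$ this gives $1/\tau\le C\epsilon$. With (1), we conclude that $\bar N\ge cM/\epsilon$. ∎

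## Appendix B: Grid Deployments

Place the APs at the centers of the unit squares of a rectangle, with equal biases and a fixed range $\varrho\ge1$. Let a user at distance $x\le\varrho$ need airtime $f\,s(x)$, where the file size $f$ is independent of location and lies between two positive constants. Suppose that $s$ is increasing and that $s'$ lies between two positive constants on $[1/4,\varrho]$. Suppose also that the spatial arrival density lies between two positive constants, and that Assumption 1 holds.

The difference of a user's squared distances to two APs is proportional to her distance from their bisector. Hence, within range, $\Delta_m$ is at least a constant times that distance. Near a side shared by cells $b$ and $m$, it is also at most a constant times that distance.

Thus $G_{bm}(x)=O(x)$ for all neighbors, and $G_{bm}(x)=\Omega(x)$ for small $x$ when the cells share a side. Neighbors are joined by grid paths of bounded length, and each grid edge lies on boundedly many of these paths. Cauchy–Schwarz along the paths gives Assumption 2, with equal constant weights on the grid edges and with $\kappa$ independent of the grid size.

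The grid is homogeneous. By reflection, the return probability of the continuous-time walk on a path of $n$ vertices lies between one and two times that on a cycle of $2n$ vertices. Return probabilities on the grid are products of two such terms, so they agree within a factor of four. Their Laplace transforms are the diagonal entries of the resolvent.
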